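# Model-Free Reinforcement Learning Does Not Reduce to Online Estimation in Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation-to-Decisions (E2D) reduces interactive decision making to online estimation, and lets the user choose the divergence that measures estimation error. Foster et al. (2023) obtained model-free guarantees from this reduction by choosing Bellman error, which is asymmetric, and making the estimator optimistic. We ask whether a well-chosen metric could have done the same job, and show that it could not. We construct a bilinear class of horizon 3 and dimension 2 on which, for *every* divergence satisfying an approximate triangle inequality, the regret bound of E2D remains linear for $|\mathcal Q|^{\Omega(1)}$ episodes, with or without optimism. The divergence may be tailored to the class and may depend arbitrarily on the policy. The proof is topological. We give related lower bounds for Bellman-complete classes and convex bandits, and show that flipping the arguments of Bellman error does not provide an alternative.

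## 1 Introduction

The Decision-Estimation Coefficient (DEC) of Foster et al. (2021) gives a general account of sample-efficient decision making. Its upper bounds, achieved by E2D, have two terms: the DEC and the error of an online estimation oracle. Both depend on a divergence. A coarser divergence makes estimation easier but increases the DEC. The usual choice, Hellinger distance, is too fine for value function approximation, since its estimation error scales with the complexity of the model class $\mathcal M$ rather than that of the value function class $\mathcal Q$.

Foster et al. (2023) addressed this by combining Bellman error with the optimistic estimation technique of Zhang (2022). They also showed that optimism does not improve the DEC for symmetric divergences such as Hellinger distance. These results compare algorithms for a *given* divergence. They do not say whether it was necessary to give up on metrics, and many metrics are coarser than Hellinger distance. For example, one could compare two models only through the values of selected policies, or through the Bellman errors they assign to $\mathcal Q$. This raises the following question:

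> *Is there a metric that is coarse enough to estimate at model-free rates, yet fine enough to have a small DEC?*

**Contributions.** We show that in general there is none.

- We construct a bilinear class on which every divergence with an approximate triangle inequality gives a linear regret bound (Theorem 2.1). No continuity, convexity, or sufficient statistic is assumed.
- For divergences that gain nothing from randomizing the policy, we prove an exponential lower bound for deterministic, Bellman-complete MDPs with two actions and Bellman rank 2 (Theorem 2.2). The same method applies to convex bandits (Proposition 3.3).
- We show that the triangle inequality cannot be replaced by symmetry in the latter result (Proposition 3.1). We also prove that estimation with respect to *flipped* Bellman error, for which Foster et al. (2023) knew of no algorithm, is impossible (Proposition 3.2).

Section 2 presents the main results, and Section 3 examines their assumptions. Most proofs are deferred to the appendix.

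### 1.1 Problem Setting

A learner interacts for $T$ episodes with an unknown MDP $M^\star\in\mathcal M$ of horizon $H$. The initial state is fixed, and the total reward lies in $[0,1]$. Action sets may depend on the state; duplicating actions removes this dependence.

The decision space $\Pi$ may consist either of all randomized Markov policies or of all randomized history-dependent policies. Our lower bounds hold for both. We write $M(\pi)$ for the law of the trajectory, $f^M(\pi)$ for its expected reward, and $\pi_M$ for an optimal policy. With $g^M(\pi):=f^M(\pi_M)-f^M(\pi)$, regret is $\sum_t g^{M^\star}(\pi^t)$.

**Value function approximation.** The learner has a finite class $\mathcal Q$ containing the optimal value function $Q^{M,\star}$ of each $M\in\mathcal M$. Each $Q\in\mathcal Q$ comes with a fixed greedy policy $\pi_Q$. Define

$$\delta_h(Q):=Q_h(s_h,a_h)-r_h-\max_aQ_{h+1}(s_{h+1},a).$$

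We use the following special case of the bilinear classes of Du et al. (2021), as formulated in Definition 2.1 of Foster et al. (2023).

**Definition 1.1.** *$\mathcal M$ is bilinear with dimension $d$ and discrepancy $L\delta_h$ if there is a policy $\pi^{\rm est}$ such that each $M\in\mathcal M$ admits maps $X_h,W_h:\mathcal Q\to\mathbb R^d$ satisfying, for all $Q,Q',h$,*

$$\big|\mathbb E^{M,\pi_Q}[\delta_h(Q)]\big|\le|\langle X_h(Q),W_h(Q)\rangle|,\qquad 
\mathbb E^{M,\pi_Q\circ_h\pi^{\rm est}}[L\delta_h(Q')]=\langle X_h(Q),W_h(Q')\rangle .$$

*Here $\pi_Q\circ_h\pi^{\rm est}$ switches from $\pi_Q$ to $\pi^{\rm est}$ at layer $h$.*

The *Bellman rank* is the largest rank of the matrices $(\mathbb E^{M,\pi_Q}[\delta_h(Q')])_{Q,Q'}$. A product class $\mathcal Q_1\times\dots\times\mathcal Q_H$ is *Bellman complete* if the Bellman operator of each $M\in\mathcal M$ maps $\mathcal Q_{h+1}$ into $\mathcal Q_h$.

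### 1.2 Background: Estimation-to-Decisions and the Choice of Divergence

Let $\Psi\supseteq\mathcal M$ be any set of estimates. A *divergence* assigns a number $D^\pi(\psi\,\|\,M)\ge0$ to each $\pi\in\Pi$, $\psi\in\Psi$ and $M\in\mathcal M$, with $D^\pi(M\,\|\,M)=0$.

**Online estimation.** The episodes are divided into $K$ batches of size $n\ge1$, so that $T=Kn$. One policy $\pi_k$ is played throughout batch $k$. Before seeing $\pi_k$, an oracle uses the earlier batches to produce a possibly random estimate $\widehat\psi_k\in\Psi$. Its *average error* is

$$\varepsilon:=\sup_{M\in\mathcal M}\ \sup_{\pi_1,\dots,\pi_K}\ \frac1K\sum_{k=1}^K\mathbb E^M\big[D^{\pi_k}(\widehat\psi_k\,\|\,M)\big].$$

Restricting the supremum to fixed sequences only strengthens our lower bounds. Remark B.1 covers high-probability guarantees.

**The Decision-Estimation Coefficient.** The DEC for randomized estimators is

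$$\mathsf{dec}^D_\gamma(\mathcal M):=\sup_{\mu\in\Delta(\mathcal M)}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p,\,\bar M\sim\mu}\big[f^M(\pi_M)-f^M(\pi)-\gamma D^\pi(\bar M\,\|\,M)\big].$$

The Optimistic DEC, $\mathsf{o\text{-}dec}^D_\gamma$, replaces $f^M(\pi_M)$ by $f^{\bar M}(\pi_{\bar M})$. When $D$ is convex in its first argument, the original DEC with references in the convex hull of $\mathcal M$ is at least $\mathsf{dec}^D_\gamma$, so our lower bounds cover it too.

The regret bound of E2D has the form

$$T\cdot\big(\mathsf{dec}^D_\gamma(\mathcal M)+\gamma\varepsilon\big).\tag{1}$$

The optimistic version uses $\mathsf{o\text{-}dec}^D_\gamma$. It also adds to the estimation error $\gamma^{-1}$ times the true optimal value minus the estimated one. Foster et al. (2023) apply it with the Bellman divergences

$$D^\pi_{\sf bi}(Q\,\|\,M)=\sum_h\big(\mathbb E^{M,\pi}[\delta_h(Q)]\big)^2,\qquad 
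D^\pi_{\sf sbe}(Q\,\|\,M)=\sum_h\mathbb E^{M,\pi}\big[\mathbb E^M[\delta_h(Q)\mid s_h,a_h]^2\big].$$

Their Corollary 2.1, with one policy per batch as in its proof, gives regret $\mathrm{poly}(H,d,L,\log(|\mathcal Q|T))\cdot T^{5/6}$ for bilinear classes. Liu et al. (2025) improve the exponent to $7/9$.

**Metric-like divergences.** We study the condition in Proposition 3.2 of Foster et al. (2023), borrowing the name from Foster et al. (2024).

**Definition 1.2.** *For $C\ge1$, a divergence is $C$-metric-like if for all $\pi\in\Pi$, $\psi\in\Psi$ and $M,M'\in\mathcal M$,*

$$D^\pi(M\,\|\,M')\le C\big(D^\pi(\psi\,\|\,M)+D^\pi(\psi\,\|\,M')\big).\tag{2}$$

The square of any policy-dependent pseudometric is 2-metric-like. This includes squared error, squared Hellinger distance, and squared integral probability metrics over arbitrary test functions.

## 2 Lower Bounds for Metric-Like Divergences

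### 2.1 Blind Spots

Our approach is to show that any metric-like divergence that can be estimated must overlook a distinction that matters for reward.

**Definition 2.1.** *A distribution $\mu\in\Delta(\mathcal M)$ is a $(\Delta,\eta)$-blind spot for $D$ if every $\pi\in\Pi$ satisfies*

$$\mathbb E_{M\sim\mu}[g^M(\pi)]\ge\Delta\qquad\text{and}\qquad\mathbb E_{\bar M,M\sim\mu}[D^\pi(\bar M\,\|\,M)]\le\eta,$$

*where $\bar M$ and $M$ are independent.*

**Lemma 2.1.** *If $D$ has a $(\Delta,\kappa\varepsilon)$-blind spot with $\kappa\ge1$, then $\mathsf{dec}^D_\gamma(\mathcal M)+\gamma\varepsilon\ge\Delta/\kappa$ for all $\gamma>0$. The same holds for $\mathsf{o\text{-}dec}^D_\gamma$.*

**Proof.** Use the blind spot both as the reference distribution and as a distribution over $M$. This shows that both coefficients are at least $\Delta-\gamma\kappa\varepsilon$. Using a point mass instead shows that both are nonnegative. Hence both are at least $(\Delta-\gamma\kappa\varepsilon)/\kappa$. ∎

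A blind spot also obstructs reductions other than E2D. Suppose that $M^\star\sim\mu$, and consider an oracle that ignores the data and outputs $\mu$. Any decision rule that sees only this oracle's outputs has expected regret at least $\Delta T$. Yet the oracle's expected error in this interaction is at most $\kappa\varepsilon$.

### 2.2 Main Result

**Theorem 2.1.** *For every $N\ge 20$, there are a class $\mathcal M$ of horizon-3 MDPs and a value function class of size $|\mathcal Q|=N^2$ with the following properties.*

1. *$\mathcal M$ is bilinear with dimension 2 and discrepancy $2\delta_h$. Every $M\in\mathcal M$ has optimal value 1.*
2. *Suppose $20T^6\le N$. For every $C$-metric-like divergence $D$, every batch size, and every oracle with average error $\varepsilon$, the divergence $D$ has a $(1/4,\,36C^5\varepsilon)$-blind spot.*

Since every optimal value is the largest possible reward, optimistic estimation error is at least ordinary estimation error on this class. Lemma 2.1 therefore gives the following.

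**Corollary 2.1.** *Take $N=20T^6$. For every $C$-metric-like divergence, every oracle, and every $\gamma>0$, the bound (1) and its optimistic version are at least $T/(144C^5)$.*

On the same class, optimistic E2D with Bellman error has regret $\widetilde O(T^{5/6})$, because $\log|\mathcal Q|=O(\log T)$.

**The construction.** There are $N$ *doors* $i$ and $N$ *answers* $j$. For $\lambda\in\Delta([N])$, let $q_i=q_i(\lambda):=\min\{1,2N\lambda_i\}$. An MDP $M(\lambda,i^\star,Z,\omega)$ is specified by:

- a point $\lambda$ and a door $i^\star$ with $q_{i^\star}=1$, which always exists;
- a set $Z\subseteq[N]\setminus\{i^\star\}$ of *redirected* doors;
- a pair $\omega=(j^\star,\sigma)\in[N]\times\{0,1\}^N$.

Let $R(j):=\frac12+\frac12\mathbb 1\{j=j^\star\}$. Any payment below, including zero, ends the episode by moving to an absorbing state with no reward.

| State | Action | Outcome |
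|---|---|---|
| start | hint | Move to $\langle G\rangle$, where $G\subseteq[N]$ contains each $i$ independently with probability $q_i$. |
| start | bet$(i,j)$ | With probability $q_i$, move to $c_{ij}$. Otherwise pay $R(j)$. |
| $c_{ij}$ | cash | Pay $R(j)$. |
| $c_{ij}$, $i\in Z$ | probe | Move to $\langle\{i^\star\}\rangle$. |
| $c_{ij}$, $i\notin Z$ | probe | With probability $\frac12$, pay $\sigma_i$. Otherwise move to $[y]$, where $y\in\{0,1\}^N$ is uniform subject to $y_{j^\star}=1-\sigma_i$. |
| $\langle G\rangle$ | any | Pay $\frac12\mathbb 1\{i^\star\in G\}$. |
| $[y]$ | $a\in[N]$ | Pay $y_a\mathbb 1\{a=j^\star\}$. |

These MDPs are easy to learn. After $O(\log N)$ hints, the learner knows a door with $q_i\ge1/2$. If that door is redirected, probing it reveals $i^\star$, which is not. Probing a door outside $Z$ another $O(\log N)$ times reveals $\sigma_i$ and then $j^\star$.

**Overview of the proof.** If $D$ has no blind spot, then for each $\lambda$ some policy separates models with independent values of $\omega$. We derive a contradiction in three steps.

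1. The policy must concentrate on a few doors, because visiting many doors once each reveals nothing about $j^\star$. Redirecting those few doors destroys the separation.
2. The doors cannot be selected consistently as $\lambda$ varies. A fixed-point argument gives a point $\lambda$ near which the selected policies use many unrelated doors.
3. By the triangle inequality, each of these policies must separate the models in which its doors are redirected from those in which they are not. No oracle can predict this for doors it has not visited.

Bellman error escapes the last step. It charges the oracle for a wrong value function, but never for failing to predict which evidence a policy will produce.

### 2.3 Lower Bound under Bellman Completeness

We obtain a lower bound for a more familiar class under an additional condition on $D$.

**Assumption 2.1.** *For all $M,M'\in\mathcal M$ and $\pi\in\Pi$, we have $D^\pi(M\,\|\,M')\le\max_{\pi'}D^{\pi'}(M\,\|\,M')$, where $\pi'$ ranges over deterministic policies in $\Pi$.*

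This holds whenever $D$ is convex under mixtures of policies. Examples include $f$-divergences between trajectory laws, squared integral probability metrics with a fixed test class, and both Bellman divergences.

**Theorem 2.2.** *For every $H\ge2$, there is a class of deterministic MDPs with two actions and optimal value 1, together with a Bellman complete class of size $|\mathcal Q|=2\cdot3^{H-1}$ and Bellman rank at most 2, for which the following holds. Let $T\le2^{H-1}$. For any oracle with average error $\varepsilon$, every $C$-metric-like divergence satisfying Assumption 2.1 has a $(1/2,\,24C^4\varepsilon)$-blind spot.*

Consequently, (1) and its optimistic version are at least $T/(48C^4)$. The MDPs in this class can be learned with regret at most $H$. They also share a known $Q^\star$-irrelevant abstraction (Li et al., 2006) with at most three states per layer.

## 3 Understanding the Role of the Triangle Inequality

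Our lower bounds concern the reduction: the oracle must handle every policy sequence, and the DEC ranges over every reference distribution. They do not preclude a direct analysis of a particular model-based algorithm. We now examine the remaining assumptions.

### 3.1 When Do Symmetric Divergences Suffice?

**Proposition 3.1.** *Let $\mathcal M$ be a finite class of deterministic MDPs. Suppose a deterministic algorithm identifies an optimal policy after playing at most $L$ deterministic policies. With batch size $n=1$:*

1. *There is a symmetric divergence satisfying Assumption 2.1 with $\mathsf{dec}^D_\gamma\le2L/\gamma$ and $\varepsilon\le L/T$.*
2. *If $\Pi$ contains all mixtures of deterministic policies, there is a 1-metric-like divergence with $\mathsf{dec}^D_\gamma\le2/\gamma$ and $\varepsilon\le L^2/T$.*

*In both cases the oracle outputs models in $\mathcal M$, and its guarantee extends to adaptively chosen policies.*

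The class in Theorem 2.2 has $L\le H$. Thus, in that theorem, symmetry cannot replace the triangle inequality, and Assumption 2.1 cannot be dropped when mixtures are allowed. This also explains why Theorem 2.1 uses stochastic transitions. We do not know whether Assumption 2.1 can be dropped for stochastic MDPs with low Bellman rank.

### 3.2 Insufficiency of the Flipped Divergence

Foster et al. (2023) suggest a different alternative to optimism: running E2D with the flipped divergence $\check D^\pi(\widehat M\,\|\,M):=D^\pi(Q^{M,\star}\,\|\,\widehat M)$. Either term of (1) can fail for this choice.

**Proposition 3.2.** *Let $D$ be $D_{\sf bi}$ or $D_{\sf sbe}$.*

1. *For the class in Theorem 2.2, $\mathsf{dec}^{\check D}_\gamma\ge1/2$ for all $\gamma>0$.*
2. *For every $K$, there is a Bellman complete problem with $H=2$, $|\mathcal Q|=2$ and Bellman rank at most 1 on which every oracle has $\varepsilon\ge1/16$ with respect to $\check D$. This holds even if the oracle may output arbitrary MDPs on the same states and actions.*

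The first claim shows that the equivalence between the flipped and Optimistic DECs in Proposition 3.1 of Foster et al. (2023) does not extend to Bellman error. That proposition assumes that $D$ controls differences in policy values. Contrary to a remark in their discussion, Bellman error does not: two MDPs can share $Q^\star$ and assign different values to a suboptimal policy.

### 3.3 Beyond Reinforcement Learning

Convex bandits are another standard problem whose optimal regret is polynomial in the dimension, although estimating the model is exponentially hard (see Foster et al., 2021). Changing the metric does not close this gap either.

**Proposition 3.3.** *Let $\Pi=\{x\in\mathbb R^d:\|x\|\le1\}\times[-1,1]$. Let $\mathcal M$ consist of Bernoulli rewards with mean $1-\phi/3$, where $\phi:\Pi\to[0,3]$ is convex and 1-Lipschitz. If $T\le e^{d/16}$, then for any oracle with average error $\varepsilon$, every $C$-metric-like divergence has a $(1/60,\,12C^3\varepsilon)$-blind spot.*

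## A Additional Related Work

The closest earlier lower bound is Proposition 3.3 of Foster et al. (2023). It shows that the non-optimistic DEC is exponentially large for one divergence, $D_{\sf bi}$. We know of no earlier result that rules out all metric-like divergences.

Foster et al. (2022) and Chen et al. (2024) avoid model estimation by working with the convex hull of $\mathcal M$. Liu et al. (2025) remove optimism by combining Bellman error with an information gain term. None of these approaches is an instance of (1) with a metric-like divergence. Sun et al. (2019) prove a separation in the opposite direction, against algorithms that see states only through their values under $\mathcal Q$.

Our technical lemmas adapt the methods of Le Cam and Assouad (Yu, 1997). The hidden bits $\sigma_i$ exploit the double sampling problem (Baird, 1995). The idea of using a fixed-point theorem to force many different choices near a single instance comes from work on list replicability (Chase et al., 2023, 2024; Dixon et al., 2023).

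## B Technical Tools

Fix a $C$-metric-like divergence and an oracle with average error $\varepsilon<\infty$. Define

$$\rho^\pi(M,M'):=\max\{D^\pi(M\,\|\,M'),D^\pi(M'\,\|\,M)\}.$$

By (2), $\rho^\pi(M,M')\le C(\rho^\pi(M,M'')+\rho^\pi(M'',M'))$. Applying this twice gives

$$\rho^\pi(M_0,M_3)\le C^2\big(\rho^\pi(M_0,M_1)+\rho^\pi(M_1,M_2)+\rho^\pi(M_2,M_3)\big).\tag{3}$$

For a fixed policy sequence, let $e_k(x,M)$ be the expectation of $D^{\pi_k}(\widehat\psi_k\,\|\,M)$ when the oracle is given the earlier data $x$. Averaging (2) over its output gives

$$\rho^{\pi_k}(M,M')\le C\big(e_k(x,M)+e_k(x,M')\big).\tag{4}$$

Let $P_k$ and $P'_k$ be the laws of the data before batch $k$ under $M$ and $M'$. Summing (4) against $\min\{P_k(x),P_k'(x)\}$ yields

$$\big(1-\mathrm{TV}(P_k,P_k')\big)\rho^{\pi_k}(M,M')\le C\big(\mathbb E_{P_k}e_k(x,M)+\mathbb E_{P_k'}e_k(x,M')\big).\tag{5}$$

**Lemma B.1.** *For all $\pi,M,M'$, we have $\rho^\pi(M,M')\le2CT\varepsilon$. If $\mathrm{TV}(M(\pi),M'(\pi))\le1/(2T)$, then $\rho^\pi(M,M')\le4C\varepsilon$.*

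**Proof.** Play $\pi$ in every batch. For the first claim, apply (5) with $k=1$; each expectation is at most $K\varepsilon\le T\varepsilon$. For the second, $\mathrm{TV}(P_k,P_k')\le1/2$ for every $k$, so it suffices to average (5) over $k$. ∎

**Lemma B.2.** *Let $\pi_1,\dots,\pi_K$ be policies. Suppose $\mathcal M$ contains models $\{M_b\}_{b\in\{0,1\}^K}$ and $\{M_{k,0},M_{k,1}\}_{k\in[K]}$ such that*

$$\mathrm{TV}\big(M_b(\pi_k),M_{k,b_k}(\pi_k)\big)\le\frac1{4T}\qquad\text{for all }b,k.$$

*Then $\frac1K\sum_k\rho^{\pi_k}(M_{k,0},M_{k,1})\le12C^3\varepsilon$.*

**Proof.** Let $b^{\oplus k}$ denote $b$ with coordinate $k$ flipped. For $l<k$, both $M_b(\pi_l)$ and $M_{b^{\oplus k}}(\pi_l)$ are within $1/(4T)$ of $M_{l,b_l}(\pi_l)$. The two laws of the data before batch $k$ therefore have total variation at most $1/2$. Averaging (5) over $k$ and a uniform $b$ gives

$$\frac1K\sum_k\mathbb E_b\,\rho^{\pi_k}(M_b,M_{b^{\oplus k}})\le4C\varepsilon.$$

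Now apply (3) to the chain $M_{k,b_k},M_b,M_{b^{\oplus k}},M_{k,1-b_k}$. Each outer link is at most $4C\varepsilon$ by Lemma B.1. ∎

**Lemma B.3** (Knaster et al., 1929). *Let $A_1,\dots,A_N\subseteq\Delta([N])$ be closed. Suppose each $\lambda\in\Delta([N])$ belongs to $A_i$ for some $i$ with $\lambda_i>0$. Then $\bigcap_iA_i\ne\varnothing$.*

**Remark B.1.** Suppose an oracle has total error at most $B$ with probability at least $1-1/(3K)$. Its first output does not depend on the model, so (2) gives $\rho^\pi\le2CB$. Truncating $D$ at $2CB$ thus preserves (2) and leaves $D$ unchanged on $\mathcal M\times\mathcal M$. For the truncated divergence, $\varepsilon\le2CB/K$, so our results apply at the cost of a factor $2C$.

## C Proofs from Section 2 and Section 3

### C.1 Proof of Theorem 2.1

**The bilinear property.** Define $Q^{ij}$ by the following values:

- $\frac12+\frac12\mathbb 1\{j'=j\}$ for bet$(i',j')$, and for cash at $c_{i'j'}$;
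- $\frac12$ for hint and probe;
- $\frac12\mathbb 1\{i\in G\}$ at $\langle G\rangle$;
- $y_a\mathbb 1\{a=j\}$ for action $a$ at $[y]$;
- $0$ at the absorbing state.

Let $\mathcal Q=\{Q^{ij}\}_{i,j\in[N]}$. The hint always contains $i^\star$, and a probe outside $Z$ has optimal value $\frac12\sigma_i+\frac12(1-\sigma_i)=\frac12$. Backward induction then gives $Q^{M,\star}=Q^{i^\star j^\star}$, with optimal value 1.

As the greedy policy for $Q^{ij}$, take bet$(i,j)$ followed by cash. Let $\pi^{\rm est}$ play hint at layer 1 and probe at layer 2. The expected errors of $Q^{ij}$ under its own policy at layers 1, 2 and 3 are

$$\tfrac12(1-q_i)\mathbb 1\{j\ne j^\star\},\qquad\tfrac12q_i\mathbb 1\{j\ne j^\star\},\qquad0.\tag{6}$$

Under $\pi_{Q^{ij}}\circ_h\pi^{\rm est}$, the expectation of $2\delta_h(Q^{i'j'})$ is $1-q_{i'}$ for $h=1$ and zero for $h=3$. For $h=2$ it is

$$q_i\mathbb 1\{i\in Z\}\cdot\mathbb 1\{i'\ne i^\star\}+q_i\mathbb 1\{i\notin Z\}\big(\tfrac12-\sigma_i\big)\cdot\mathbb 1\{j'\ne j^\star\}.$$

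Each expression is an inner product in dimension at most 2. When $(i',j')=(i,j)$, their absolute values dominate (6), because $i^\star\notin Z$. This proves the first claim.

**Changing the parameters.** Let $w_\pi(U)$ be the probability that the first action of $\pi$ is a bet on a door in $U$. It does not depend on the model. Coupling the transitions gives three facts.

- **(F1)** Changing $\sigma$, or membership in $Z$, only on doors in $U$ changes $M(\pi)$ by at most $w_\pi(U)$ in total variation.
- **(F2)** Changing $\lambda$ to $\lambda'$ changes $M(\pi)$ by at most $2N\|\lambda-\lambda'\|_1$.
- **(F3)** If $Z=\varnothing$, then $M(\pi)$ is the same for every admissible $i^\star$.

Set $m:=2T^3$. The next lemma shows that a policy spread thinly over the informative doors cannot separate models.

**Lemma C.1.** *Fix $\lambda,i^\star,Z$, and abbreviate $M_\omega=M(\lambda,i^\star,Z,\omega)$. Suppose $w_\pi(\{i\})<1/m$ for every $i\notin Z$ with $\lambda_i>0$. Then, for independent uniform $\omega$ and $\omega'$,*

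$$\mathbb E\,\rho^\pi(M_\omega,M_{\omega'})\le12C^3\varepsilon.$$

**Proof.** Call a probe *informative* if its door is outside $Z$. Independently of $\omega=(j,\sigma)$ and $\omega'=(j',\sigma')$, generate a transcript $X$ of $T$ episodes of $\pi$, with two changes to the dynamics:

- In every payment, the indicator of matching $j^\star$ is replaced by zero.
- Each informative probe either pays a fresh uniform bit or moves to a uniform $[y]$, with equal probability.

Call $X$ *$j$-good* if no door receives two informative probes, and $j$ is never named in a bet or as an action at a state $[y]$. Let $\mathcal E$ be the event that $X$ is both $j$-good and $j'$-good. Each episode names at most two answers, so

$$\mathbb P(\mathcal E^c)\le\binom T2\frac1m+\frac{4T}N\le\frac1T.$$

When $X$ is $j$-good, define $\tilde\omega=(j,\tilde\sigma)$ by overwriting $\sigma$ on the informatively probed doors. Set $\tilde\sigma_i$ to the bit that was paid, or to $1-y_j$ if the probe led to $[y]$. Define $\tilde\omega'$ in the same way from $\omega'$.

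We claim that, on $j$-good transcripts, $(\tilde\omega,X)$ has the same probability mass function as a uniform parameter together with $T$ real episodes of $\pi$. Unprobed bits are uniform in both experiments. Payments involving the answer agree because $j$ is never named. It remains to compare the single probe at each probed door:

- A payment $\beta$ together with $\tilde\sigma_i=\beta$ has probability $1/4$ in both experiments.
- A state $[y]$ together with $\tilde\sigma_i=1-y_j$ has probability $2^{-N-1}$ in both experiments.

This proves the claim. It applies equally to $(\tilde\omega',X)$.

Now run the oracle on $X$ and average (4) over $k$. By the claim and the definition of $\varepsilon$,

$$\mathbb E\big[\rho^\pi(M_{\tilde\omega},M_{\tilde\omega'})\mathbb 1_{\mathcal E}\big]\le2C\varepsilon.$$

The parameters $\omega$ and $\tilde\omega$ differ on at most $T$ doors, each of weight less than $1/m$. By (F1) and Lemma B.1, $\rho^\pi(M_\omega,M_{\tilde\omega})\le4C\varepsilon$, and likewise for $\omega'$. Applying (3) on $\mathcal E$ and the first part of Lemma B.1 on $\mathcal E^c$, we obtain

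$$\mathbb E\,\rho^\pi(M_\omega,M_{\omega'})\le C^2(4C+2C+4C)\varepsilon+\frac{2CT\varepsilon}{T}\le12C^3\varepsilon.\qquad∎$$

**Selecting policies.** For each $\lambda$, fix an admissible door $i(\lambda)$. Let $\mu_\lambda$ be the law of $M(\lambda,i(\lambda),\varnothing,\omega)$ for uniform $\omega$. A policy's first action is independent of $j^\star$, so its expected value under $\mu_\lambda$ is at most $\frac12+\frac1{2N}\le\frac34$. Each $\mu_\lambda$ thus meets the first requirement of a blind spot.

Suppose, toward a contradiction, that none meets the second. Then for every $\lambda$ there is a policy $\pi_\lambda$ with

$$\mathbb E_{\bar M,M\sim\mu_\lambda}\,\rho^{\pi_\lambda}(\bar M,M)>36C^5\varepsilon.\tag{7}$$

Define its set of heavy doors by

$$Z(\lambda):=\{i:\lambda_i>0,\ w_{\pi_\lambda}(\{i\})\ge1/m\}.$$

This set has at most $m$ elements. It is nonempty, since otherwise Lemma C.1 with $Z=\varnothing$ would contradict (7).

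**Finding a point with many different choices.** Triangulate $\Delta([N])$ into cells of $\ell_1$-diameter at most $1/(16NT)$. At each vertex $v$, let $F(v)$ be the uniform distribution on $Z(v)$. Extend $F$ affinely over each cell.

The map $F$ is continuous, and $F(\lambda)$ is supported within the support of $\lambda$. Hence the closed sets $A_i=\{\lambda:F_i(\lambda)\ge1/N\}$ satisfy the hypothesis of Lemma B.3. Fix $\lambda\in\bigcap_iA_i$. Since the coordinates of $F(\lambda)$ sum to one, $F_i(\lambda)=1/N$ for every $i$.

Let $\alpha$ be the distribution on the vertices of a cell containing $\lambda$ given by the barycentric coordinates of $\lambda$. For every door $i$,

$$\mathbb P_{v\sim\alpha}\big(i\in Z(v)\big)\le m\,\mathbb E_{v\sim\alpha}F_i(v)=\frac mN.\tag{8}$$

Choose $i^\star$ with $\lambda_{i^\star}\ge1/N$. By the diameter bound, $q_{i^\star}=1$ throughout the cell.

Draw $v_1,\dots,v_K$ independently from $\alpha$, and write $\pi_k=\pi_{v_k}$ and $Z_k=Z(v_k)$. By (8) and independence,

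$$\mathbb E\Big[\sum_k\mathbb 1\{i^\star\in Z_k\}+8T\sum_{k\ne l}w_{\pi_k}(Z_l)\Big]\le\frac{9T^3m}{N}=\frac{18T^6}{N}<1.$$

We may therefore fix the vertices so that

$$i^\star\notin\bigcup_kZ_k\qquad\text{and}\qquad\sum_{k\ne l}w_{\pi_k}(Z_l)\le\frac1{8T}.\tag{9}$$

**Redirecting the doors.** For each $\omega$, define

$$\begin{aligned}
M_{k,0}(\omega)&=M(v_k,i(v_k),\varnothing,\omega),\\
M_{k,1}(\omega)&=M(v_k,i^\star,Z_k,\omega),\\
M_b(\omega)&=M\Big(\lambda,i^\star,\bigcup_{k:\,b_k=1}Z_k,\omega\Big).
\end{aligned}$$

These models belong to $\mathcal M$ by (9). Under $\pi_k$, the law of $M_b(\omega)$ is within $1/(4T)$ of that of $M_{k,b_k}(\omega)$. Indeed, the doors in $\bigcup_{l\ne k}Z_l$ contribute at most $1/(8T)$ by (F1) and (9). Moving $\lambda$ to $v_k$ contributes at most $1/(8T)$ by (F2). When $b_k=0$, replacing $i^\star$ by $i(v_k)$ contributes nothing by (F3).

Lemma B.2 now gives, for every $\omega$,

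$$\frac1K\sum_k\rho^{\pi_k}\big(M_{k,0}(\omega),M_{k,1}(\omega)\big)\le12C^3\varepsilon.$$

All heavy doors of $\pi_k$ are redirected in $M_{k,1}$, so Lemma C.1 gives, for every $k$,

$$\mathbb E_{\omega,\omega'}\,\rho^{\pi_k}\big(M_{k,1}(\omega),M_{k,1}(\omega')\big)\le12C^3\varepsilon.$$

Applying (3) to the chain $M_{k,0}(\omega),M_{k,1}(\omega),M_{k,1}(\omega'),M_{k,0}(\omega')$ and averaging, we conclude that

$$\frac1K\sum_k\mathbb E_{\bar M,M\sim\mu_{v_k}}\,\rho^{\pi_k}(\bar M,M)\le36C^5\varepsilon.$$

This contradicts (7). ∎

### C.2 Proof of Theorem 2.2

**The construction.** At layer $h<H$, the states are the strings in $\{0,1\}^{h-1}$ and an absorbing state $\bot$. At layer $H$ they are $A$, $B$ and $\bot$. A model is specified by nonempty sets $S_1,\dots,S_{H-1}\subseteq\{0,1\}$, an exit map $e:\{0,1\}^{H-1}\to\{A,B\}$, and a bit $\theta$.

An action outside $S_h$ leads to $\bot$, and an action in $S_h$ is appended to the current string. A completed string $x$ leads to $e(x)$. The reward is 1 at $A$, is $\mathbb 1\{a=\theta\}$ at $B$, and is zero elsewhere.

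At each string, $Q_h^\star(x,a)=\mathbb 1\{a\in S_h\}$. The optimal value functions therefore form a product class of size $2\cdot3^{H-1}$. Every member assigns state value $\mathbb 1\{s\ne\bot\}$, so every Bellman backup equals $Q_h^\star$, and completeness holds. The Bellman residual $Q_h-Q_h^\star$ is supported on the strings, or on $B$ when $h=H$, and depends there only on the action. Hence the Bellman rank is at most 2.

To learn this class, start with the action sequence $0^H$ and, after each failure, flip the action that caused it. No position fails twice, so at most $H$ episodes fail.

**The blind spot.** For $x\in\{0,1\}^{H-1}$, let $L_{x,\theta}$ have $S_h=\{x_h\}$ and $e\equiv B$. Under the uniform distribution on $\{L_{x,0},L_{x,1}\}$, every policy has expected suboptimality at least $1/2$.

Suppose none of these distributions is a blind spot, and fix distinct strings $x_1,\dots,x_K$. By Assumption 2.1, there are deterministic policies $\pi_k$ with

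$$\rho^{\pi_k}(L_{x_k,0},L_{x_k,1})>24C^4\varepsilon.\tag{10}$$

Each $\pi_k$ must follow $x_k$. Otherwise the two trajectory laws would coincide, contradicting Lemma B.1.

Let $O_{b,\theta}$ have $S_h=\{0,1\}$ for all $h$, with exit $B$ exactly at the strings $x_k$ for which $b_k=1$. Under $\pi_k$, it has the same law as $L_{x_k,\theta}$ if $b_k=1$, and the same law as $O_{\mathbf 0,0}$ if $b_k=0$. Lemma B.2 gives

$$\frac1K\sum_k\rho^{\pi_k}(O_{\mathbf 0,0},L_{x_k,\theta})\le12C^3\varepsilon\qquad\text{for each }\theta\in\{0,1\}.$$

The triangle inequality through $O_{\mathbf 0,0}$ now contradicts (10). ∎

### C.3 Proofs from Section 3

**Proof of Proposition 3.1.** View the algorithm as a tree of depth at most $L$. Internal nodes query policies, edges record trajectories, and leaves name optimal policies. Two models *split* at the node where their paths separate. In both parts, the oracle outputs any model consistent with the past trajectories.

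*Part 1.* Let $D^\pi(M\,\|\,M')=1$ if $M$ and $M'$ split at a node querying $\pi$, and zero otherwise. This divergence is symmetric and satisfies Assumption 2.1. The oracle errs only when a query on the path of $M^\star$ is played for the first time, which happens at most $L$ times.

Given $\mu$, descend the tree by always taking a child of largest $\mu$-mass. With probability $u=2L/\gamma$, play a uniform query on this path. Otherwise play the policy at its leaf. We may assume $u\le1$, since the claim is trivial otherwise.

If $M$ reaches this leaf, the DEC objective is at most $u$. If not, $M$ leaves the path through a child of mass at most $1/2$. Every $\bar M$ outside that child's subtree splits from $M$ on the chosen path. The objective is then at most $1-\gamma u/(2L)=0$.

*Part 2.* For a leaf $\ell$, let $\pi_\ell$ be the uniform mixture of the queries on its path. Let $D^\pi(M\,\|\,M')=1$ if $\pi=\pi_\ell$ for some $\ell$ whose path contains the node where $M$ and $M'$ split, and zero otherwise.

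For fixed $\ell$, label each model by its first node off the path to $\ell$, or by $\ell$ if there is none. Two models split on this path exactly when their labels differ. Thus $D^\pi$ is a maximum of pseudometrics, and is itself a pseudometric.

The argument from Part 1, playing $\pi_\ell$ with probability $2/\gamma$, bounds the DEC by $2/\gamma$. In any round where the oracle errs, the mixture executes a new query on the path of $M^\star$ with probability at least $1/L$. There are at most $L$ such queries, so the expected number of errors is at most $L^2$. ∎

**Proof of Proposition 3.2.** *Part 1.* Take $S_h=\{0,1\}$ for all $h$. Let $\bar M$ have $e\equiv A$, and let $M_\theta$ have $e\equiv B$ and bit $\theta$. Both functions $Q^{M_\theta,\star}$ have zero Bellman residual at every state reachable in $\bar M$, so $\check D^\pi(\bar M\,\|\,M_\theta)=0$ for all $\pi$. Every policy has average suboptimality $1/2$ over the two values of $\theta$.

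*Part 2.* For $b\in\{0,1\}^K$ and $\theta\in\{0,1\}$, let first action $k\in[K]$ lead to the state $B_{b_k}$, with no reward. At both $B_0$ and $B_1$, the action *safe* pays 1 and the action *risky* pays $\theta$. The optimal value function depends only on $\theta$, and assigns value 1 to every state. The resulting two-element class is complete and has Bellman rank at most 1.

Draw $b$ and $\theta$ uniformly. Let $\pi_k$ take action $k$, then play safe at $B_{b_k}$ and risky at $B_{1-b_k}$. The earlier policies and trajectories are independent of $(b_k,\theta)$.

Fix the oracle's output for batch $k$. Let $p_c$ be its probability of moving to $B_c$ under action $k$, and let $r_c$ be its mean risky reward there. For either divergence, the expected flipped error is at least

$$\frac12\sum_{c\in\{0,1\}}p_c^2\,\mathbb E_\theta(\theta-r_c)^2\ge\frac{p_0^2+p_1^2}8\ge\frac1{16}.$$

Averaging over $k$ shows that some fixed model and policy sequence have average error at least $1/16$. ∎

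**Proof of Proposition 3.3.** By Hoeffding's inequality and a union bound over random sign vectors, there are unit vectors $u_1,\dots,u_K$ with $\langle u_k,u_l\rangle\le1/2$ for $k\ne l$. For $c\in\{0,1\}$, let $M_{k,c}$ correspond to

$$\phi_{k,c}(x,z)=\max\Big\{\|x-u_k\|,\ \frac{1+(-1)^cz}{20}\Big\}.$$

Both functions have minimum zero, and their average is at least $1/20$ everywhere. Under the uniform distribution on this pair, every decision therefore has expected suboptimality at least $1/60$.

Suppose no pair gives a blind spot. Then there are decisions $\pi_k=(x_k,z_k)$ with $\rho^{\pi_k}(M_{k,0},M_{k,1})>12C^3\varepsilon$. By Lemma B.1, the two functions differ at $\pi_k$. Hence $\|x_k-u_k\|<1/10$, and both values lie in $[0,1/10]$. Define

$$\phi_b(x,z)=\max\Big\{0,\ \max_k\big(\phi_{k,b_k}(\pi_k)+\langle u_k,x-x_k\rangle\big)\Big\}.$$

This function is convex and 1-Lipschitz, with values in $[0,3]$. For $l\ne k$, we have $\langle u_k,x_l-x_k\rangle\le-3/10$, so $\phi_b(\pi_l)=\phi_{l,b_l}(\pi_l)$ for every $l$. The corresponding models satisfy the hypothesis of Lemma B.2, which contradicts the choice of the $\pi_k$. ∎
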